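# The dimension that forces a cycle of length at most three in antipodal coverings by $n(n+1)$ sets, for large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intersection theorem of Joosten and Talman concerns closed sets indexed by the ordered pairs of $N=n+1$ indices. It yields a common point of sets whose pairs form a directed cycle. We ask in which dimension a short cycle is forced, if the sets cover a ball and opposite boundary points receive reversed pairs. A cycle of some length is forced from dimension $N-1$ on, and a cycle of length two from dimension $N(N-1)/2$ on. We prove that, for all sufficiently large $N$, the least dimension forcing a cycle of length at most three is exactly $\lfloor N^2/4\rfloor$. This is a topological strengthening of Mantel's theorem for large $N$. Some restriction on $N$ is necessary: for $N=5$ the least dimension is $7$.

**Key words:** Intersection theorem, directed cycle, Tucker's lemma, Mantel's theorem, $\mathbb Z_2$-index.

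## 1 Introduction

An intersection theorem states that certain members of a closed covering have a point in common, provided the covering satisfies a boundary condition. Joosten and Talman (1993) derived such a theorem from their $n(n+1)$-ray algorithm. Their sets $C(+i,-j)$ cover the $n$-dimensional unit simplex and are indexed by ordered pairs from $I=\{1,\dots,N\}$, where $N=n+1$. If the pair $(+i,-j)$ is read as an arc from $i$ to $j$, their conclusion is that the sets along some directed cycle intersect. This cycle may have to pass through all $N$ indices, as it does in their derivation of the KKM lemma.

An arc, unlike a label in the KKM lemma, has an opposite. The same labels can therefore be used on a ball of any dimension $d$, with the boundary condition that opposite points carry opposite arcs. Let $d_k(N)$ be the least $d$ for which the sets along a cycle of length at most $k$ must then intersect.

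The two extreme cases are classical. The equality $d_2(N)=N(N-1)/2$ is the covering form of the lemma of Tucker (1946). The equality $d_N(N)=N-1$ follows from the Borsuk–Ulam theorem and is the antipodal counterpart of the theorem of Joosten and Talman. What lies between these values? In particular, how much of Tucker's dimension can be saved if a directed triangle is also accepted?

We show that about half can be saved, and that $d_3(N)=\lfloor N^2/4\rfloor$ for all sufficiently large $N$. By the theorem of Mantel (1907) this is the largest number of edges of a triangle-free graph on $N$ nodes. The lower bound is easy. The upper bound cannot be obtained by finding a point with many labels and applying Mantel's theorem, since a set of $N(N-1)/2$ arcs may contain no directed cycle at all. In fact the formula fails for $N=5$.

To our knowledge the question has not been studied. The closest topological result is that of Björner and Welker (1999), who showed that the complex of acyclic directed graphs is homotopy equivalent to a sphere of dimension $N-2$, see also Ayzenberg, Beketov and Magai (2023). Our lower bound is an instance of the inequality between VC dimension and coindex in Frick, Hosseini and Vasileuski (2026). Recent general bounds in the opposite direction lose logarithmic factors, and for triangles they do not improve on Tucker's lemma, see Section 6. Alishahi and Hajiabolhassan (2017) connect Tucker's lemma with Turán numbers in order to study colourings of Kneser graphs. Mantel's number also governs a counting problem for orientations without directed triangles, see Alon and Yuster (2006) and Araújo, Botler and Mota (2020).

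The proof constructs an odd map from the complex of all arc sets without short cycles to $\mathbb R^{\lfloor N^2/4\rfloor}\setminus\{0\}$. In the spirit of the stability method of Simonovits (1968), we separate the faces that contain a well-mixed bipartite part from the others. On the others the map exists by a singular value argument. It is then extended over the well-mixed faces by an exact count.

Section 2 translates the problem into one about odd maps. Sections 3 and 4 treat the two kinds of faces. Section 5 contains the intersection theorem and two corollaries. Section 6 deals with $N=5$ and with longer cycles.

## 2 Preliminaries

The elements of $I$ are called nodes. An arc $ij$ is an ordered pair of distinct nodes. A cycle in a set of arcs is always directed and may have length two. For a set $D$ of arcs, $-D$ is the set of reversed arcs. We write $\mathbb B^d$ for the unit ball of $\mathbb R^d$ and $\Sigma^d$ for the unit sphere of $\mathbb R^{d+1}$. All maps are continuous.

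**Definition 2.1** An *antipodal covering* of $\mathbb B^d$ consists of closed sets $C(+i,-j)$, $i\ne j\in I$, with union $\mathbb B^d$, such that $x\in C(+i,-j)$ implies $-x\in C(+j,-i)$ for all $x\in\operatorname{bd}\mathbb B^d$. The covering *realizes* a cycle if the sets $C(+i,-j)$ with $ij$ in the cycle have a common point. For $2\le k\le N$, $d_k(N)$ is the least $d$ such that every antipodal covering of $\mathbb B^d$ realizes a cycle of length at most $k$.

Let $X_k$ be the simplicial complex whose faces are the arc sets without cycles of length at most $k$. For a skew-symmetric $N\times N$ matrix $y$, let $D(y)=\{ij\mid y_{ij}>0\}$. As a space, $X_k$ is the set of such matrices for which $\sum_{i<j}|y_{ij}|=1$ and $D(y)$ is a face. For a subcomplex $Y=-Y$, let $\gamma(Y)$ be the least $g$ for which an odd map $Y\to\mathbb R^g\setminus\{0\}$ exists. Thus $\gamma(Y)-1$ is the $\mathbb Z_2$-index of $Y$. Finally, $\operatorname{ex}_k(N)$ is the largest number of edges of a simple graph on $I$ without undirected cycles of length at most $k$.

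**Lemma 2.1** *If $d\ge\gamma(X_k)$, then every antipodal covering of $\mathbb B^d$ realizes a cycle of length at most $k$. If there is an odd map $\Sigma^d\to X_k$, then $d_k(N)>d$. Moreover,*
$$\operatorname{ex}_k(N)\le d_k(N)\le\gamma(X_k).\tag{1}$$

**Proof.** Identify $\mathbb B^d$ with the upper half of $\Sigma^d$. Suppose an antipodal covering realizes no cycle of length at most $k$. The sets $C_{ij}=C(+i,-j)\cup -C(+j,-i)$ cover $\Sigma^d$, satisfy $C_{ji}=-C_{ij}$, and agree with the given sets on the upper half. Hence their intersection along any such cycle is empty. By compactness the same holds for their $\varepsilon$-neighbourhoods, for some $\varepsilon>0$. Put $\psi_{ij}(x)=\max\{0,\varepsilon-\operatorname{dist}(x,C_{ij})\}$. After normalization, the matrix $(\psi_{ij}-\psi_{ji})$ defines an odd map $\Sigma^d\to X_k$. The Borsuk–Ulam theorem gives $d<\gamma(X_k)$.

Conversely, let $\varphi:\Sigma^d\to X_k$ be odd. Let $C(+i,-j)$ consist of the points $x$ of the upper half at which $\varphi_{ij}(x)$ is a largest entry of $\varphi(x)$. This antipodal covering realizes no cycle of length at most $k$. Restricting $\varphi$ gives such coverings in all lower dimensions.

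Finally, take a graph with $e=\operatorname{ex}_k(N)$ edges as in the definition. The normalized skew-symmetric matrices supported on it form a sphere $\Sigma^{e-1}$ in $X_k$. $\square$

The values of $d_2(N)$ and $d_N(N)$ follow from (1). For the latter, note that the row sums of a matrix in $X_N$ add up to zero and are not all zero. In Sections 3 to 5 we write
$$X=X_3,\qquad t=\lfloor N^2/4\rfloor .$$

To extend maps we use the decision tree method of Kahn, Saks and Sturtevant (1984) and Forman (2000). Every complex contains the empty face.

**Definition 2.2** For a finite simplicial complex $K$, let $\rho(K)$ be the least $s\in\mathbb Z\cup\{-\infty\}$ such that $K$ can be built from the empty family by moves of two kinds, the family being closed under taking subsets after each move:

1. add one face with at most $s$ elements;
2. add two faces $\sigma$ and $\sigma\cup\{a\}$, where $a\notin\sigma$, of any size.

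Clearly $\rho(K)$ is at most the largest size of a face, and $\rho(K)=-\infty$ if $K$ is a cone. To *test* a vertex $a$ of $K$ is to distinguish two cases. If $a$ is *rejected* we pass to $K\setminus a=\{\sigma\in K\mid a\notin\sigma\}$. If it is *accepted* we pass to $K/a=\{\sigma\in K\setminus a\mid\sigma\cup\{a\}\in K\}$. Building first $K\setminus a$, and then $K/a$ with $a$ added to each face, we get
$$\rho(K)\le\max\{\rho(K\setminus a),\,1+\rho(K/a)\}.\tag{2}$$

For a graph $\Gamma$, let $\rho(\Gamma)$ denote the value of $\rho$ on its complex of independent sets. This complex is a cone if $\Gamma$ has an isolated vertex.

**Lemma 2.2** *If a graph $\Gamma$ with $v$ vertices contains $q\ge0$ disjoint paths on three vertices, not necessarily induced, then $\rho(\Gamma)\le v/2-q/6$.*

**Proof.** We use induction on $v$ and may assume that no vertex is isolated. If no degree exceeds one, then $q=0$ and independent sets have at most $v/2$ elements. Otherwise test a vertex of degree $h\ge2$. Rejection removes one vertex and destroys at most one path, so the bound only decreases. Acceptance removes $h+1$ vertices and destroys at most $h+1$ paths, so the bound decreases by at least $(h+1)/3\ge1$. Now apply (2). $\square$

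## 3 The rigid faces

In this section and the next, $N$ is sufficiently large. Put
$$\kappa=1/6000,\qquad\eta=\kappa/40 .$$
Fix a graph $Q$ on $I$ with all degrees at most $2\kappa N$, such that any disjoint $A',B'\subset I$ are joined by at least $\kappa|A'||B'|-N^{3/2}$ edges. A random graph with edge probability $\kappa$ has these properties with probability tending to one. Indeed, by Hoeffding's inequality the first fails with probability at most $Ne^{-2\kappa^2N}$ and the second with probability at most $3^Ne^{-8N}$. An arc is a *$Q$-arc* if its ends are adjacent in $Q$.

**Definition 3.1** The *core* $c(D)$ of a face $D$ of $X$ is the largest set of $Q$-arcs of $D$ in which every node either meets no arc, or has at least $4\eta N$ entering and at least $4\eta N$ leaving arcs.

The core exists because a union of such sets is again such a set. It is monotone in $D$, and it satisfies $c(c(D))=c(D)$ and $c(-D)=-c(D)$.

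**Definition 3.2** A face $D$ of $X$ is *rigid* if there is a partition $I=A_0\cup B_0$, with $|A_0|,|B_0|\ge2N/5$, having the following property. For all $A'\subset A_0$ and $B'\subset B_0$ with $|A'|,|B'|\ge\eta N$, the core $c(D)$ has at least $\kappa|A'||B'|/4$ arcs in each of the two directions between $A'$ and $B'$.

The faces that are not rigid form a subcomplex $Y=-Y$ of $X$. To bound $\gamma(Y)$ we show that a large value would force a matrix with many extreme entries and small norm. Related statements are due to Fan (1952), on points with many labels, and to Friedland and Loewy (1976), on multiple largest eigenvalues in linear spaces of matrices.

We write $\|y\|$ for the operator norm and $\|y\|_F$ for the Frobenius norm. The matrix $y^Q$ is obtained from $y$ by replacing the entries outside $Q$ by zero.

**Lemma 3.1** *Let $r<N$ and $s<N(N-1)/2$ be positive integers with $\gamma(Y)>s+4rN$. Then there is a skew-symmetric matrix $y$ with $D(y)\in Y$ and all entries in $[-1,1]$, such that $|y_{ij}|=1$ for more than $s$ pairs $i<j$, and $\|y\|,\|y^Q\|\le N/\sqrt r$.*

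**Proof.** For a vector $u$ of any length, put $V_s(u)=(\sum_h h^ju_h)_{j=0}^{s-1}\in\mathbb R^s$. By Vandermonde's determinant, $V_s(u)\ne0$ if $u$ has at least one and at most $s$ nonzero entries.

For $y\in Y$, let $\mu$ be the $(s+1)$-st largest of the numbers $|y_{ij}|$, $i<j$. Apply $V_s$ to the vector with entries $\operatorname{sign}(y_{ij})\max\{0,|y_{ij}|-\mu\}$. This gives an odd map $Y\to\mathbb R^s$ which vanishes only if the $s+1$ largest of these numbers are equal.

Next let $z$ be an $N\times N$ matrix with singular values $\lambda_1\ge\dots\ge\lambda_N$. Put $\hat z=z\,(z^Tz-\lambda_{r+1}^2\mathrm{Id})_+$, where the subscript denotes the positive part of a symmetric matrix. The matrix $\hat z$ is an odd continuous function of $z$, has rank at most $r$, and is zero only if $\lambda_1=\lambda_{r+1}$.

As in Roth (1991), apply $V_r$ to each of the $2N-1$ diagonals of $\hat z$. If $\hat z\neq0$, the nonzero entries of its lowest nonzero diagonal form the diagonal of a triangular submatrix. There are at most $r$ of them, so $V_r$ does not vanish on that diagonal. We thus have an odd map to $\mathbb R^{2rN}$ which vanishes only if $\lambda_1=\lambda_{r+1}$, and then $\|z\|\le\|z\|_F/\sqrt r$.

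Apply the first map to $y$, and the second to both $y$ and $y^Q$. Since $\gamma(Y)>s+4rN$, the three have a common zero in $Y$. Scale it so that its largest entry is one. $\square$

**Lemma 3.2** *For sufficiently large $N$ we have $\gamma(Y)\le t$.*

**Proof.** Suppose not, and take $y$ from Lemma 3.1 with $r=\lfloor\sqrt N\rfloor$ and $s=t-4rN$. We show that $D(y)$ is rigid, which is a contradiction.

Let $g=(|y_{ij}|)$. The matrix $g+y$ is supported on $D(y)$, so $\operatorname{tr}(g+y)^3=0$. Seven of the eight terms in the expansion contain a factor $y$, and each of these is at most $\|y\|\|g\|_F^2$ in absolute value. Hence $\operatorname{tr}g^3=o(N^3)$. The graph $G$ of the pairs with $g_{ij}=1$ therefore has $e\ge N^2/4-o(N^2)$ edges and $\Delta=o(N^3)$ triangles.

For each node, count the edges of $G$ between its neighbourhood and the complement of its neighbourhood. The average of these counts is
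$$\frac1N\Big(\sum_u\deg(u)^2-6\Delta\Big)\ge\frac{4e^2}{N^2}-o(N^2)\ge\frac{N^2}4-o(N^2).$$
So there is a partition $I=A_0\cup B_0$, with parts of size $N/2+o(N)$, such that all but $o(N^2)$ pairs between the parts belong to $G$. For any $A'\subset A_0$ and $B'\subset B_0$, the number of $Q$-arcs of $D(y)$ from $A'$ to $B'$ is at least
$$\frac12\sum_{a\in A',\,b\in B'}(g^Q_{ab}+y^Q_{ab})\ge\frac\kappa2|A'||B'|-o(N^2),\tag{3}$$
by the choice of $Q$ and the bound on $\|y^Q\|$. The error is uniform in $A'$ and $B'$, and the same estimate holds in the other direction.

The core is obtained from the $Q$-arcs of $D(y)$ by repeatedly deleting a node with fewer than $4\eta N=\kappa N/10$ entering or leaving arcs. Consider a moment at which $L\le N/10$ nodes have been deleted. At least $L/4$ of them lie in the same part and were deleted for the same reason. Say they form a set $A'\subset A_0$ and had too few leaving arcs. The set $B'$ of undeleted nodes of $B_0$ has at least $N/3$ elements, so (3) gives
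$$\kappa N|A'|/10\ge\kappa N|A'|/6-o(N^2).$$
Thus $L=o(N)$. Hence the deletions stop after $o(N)$ steps and remove only $o(N^2)$ arcs. The lower bound in (3) then also holds for the core, and $D(y)$ is rigid. $\square$

## 4 The steps of the reduction

Fix a rigid face $D_0$ with $c(D_0)=D_0$, and a partition $A_0\cup B_0$ as in Definition 3.2. Let $M_0$ be the set of nodes met by $D_0$, and let $U=I\setminus M_0$. By rigidity each part contains fewer than $\eta N$ nodes of $U$, so $|U|<2\eta N$.

The faces of $X$ with core $D_0$ are the sets $D_0\cup\sigma$ with $\sigma$ in
$$K(D_0)=\{\sigma\mid\sigma\cap D_0=\emptyset,\ D_0\cup\sigma\in X,\ c(D_0\cup\sigma)=D_0\}.$$
This is a simplicial complex, by the monotonicity of the core. We reduce it by a sequence of tests. At every moment $F$ denotes $D_0$ together with the arcs accepted so far, and $R$ denotes the vertex set of the current complex. The arcs in $R$ are called *open*. The set $R$ shrinks with each test, and $F\cup\{a\}\in X$ for every $a\in R$.

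**Step 0.** Start with the complex $K(D_0)$ and with $F=D_0$.

**Step 1.** For each $u\in U$, test open arcs from $M_0$ to $u$ until at least $2\eta N$ of them have been accepted or none is open. Do the same with the arcs from $u$ to $M_0$.

**Step 2.** Let $S^+$ consist of the nodes of $U$ with fewer than $2\eta N$ entering arcs in $F$. Let $S^-$ consist of the other nodes of $U$ with fewer than $2\eta N$ leaving arcs in $F$. Put $M=I\setminus(S^+\cup S^-)$. Let $A$ be the set of nodes of $M$ that have fewer than $2\eta N$ neighbours in $A_0$ in every face of $X$ containing the present $F$. Define $B$ in the same way with $B_0$.

Call an arc *main* if it joins $A$ and $B$ in either direction, goes from $S^+$ to $M$, or goes from $M$ to $S^-$. Call it *forward* if it goes from $S^+$ to $S^-$.

**Step 3.** As long as possible, test an open arc that is neither main nor forward, or an open $Q$-arc with both ends in $M$. Then stop.

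**Lemma 4.1** *The sets $A$ and $B$ partition $M$. Moreover, $|A\cap B_0|,|B\cap A_0|<\eta N$ and $|A|,|B|\ge N/3$.*

**Proof.** At Step 2 each $v\in M$ has at least $2\eta N$ out-neighbours and at least $2\eta N$ in-neighbours in $F$. These are distinct, so $v\notin A\cap B$.

By symmetry we may assume that at least $\eta N$ of the out-neighbours lie in $B_0$. Let $D\supset F$ be a face of $X$. If $v$ had at least $\eta N$ in-neighbours in $A_0$ in $D$, an arc of $D_0$ from $B_0$ to $A_0$ would close a triangle. So it has fewer. In particular $v$ has at least $\eta N$ in-neighbours in $B_0$, and the reversed argument shows that it has fewer than $\eta N$ out-neighbours in $A_0$ in $D$. Hence $v\in A$.

If $B'=A\cap B_0$ had at least $\eta N$ elements, then $D_0$ would have at least $4\eta N|B'|$ arcs from $A_0$ to $B'$. This contradicts the definition of $A$. The same applies to $B\cap A_0$. Finally, $|A|,|B|\ge2N/5-3\eta N\ge N/3$. $\square$

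From now on $F$ and $R$ refer to an arbitrary outcome of the steps. Every open arc is main or forward, so no open arc enters $S^+$ or leaves $S^-$. Let $\Gamma$ be the graph on $R$ in which two arcs are adjacent if they are opposite, or if they form a directed triangle with an arc of $F$. Put $\delta=3\kappa=1/2000$.

**Lemma 4.2** *The final complex is the complex of independent sets of $\Gamma$. The set $F$ contains no forward arc, and every node meets at most $\delta N$ arcs of $F$.*

**Proof.** Let $\sigma\subset R$ with $F\cup\sigma\in X$. In $F\cup\sigma$, a node of $S^+$ has fewer than $2\eta N$ entering arcs from $M_0$, because no such arc was open after Step 1. It also has fewer than $2\eta N$ entering arcs from $U$. So the core of $F\cup\sigma$ avoids $S^+$, and likewise $S^-$. By Step 3 this core is contained in $F$, and so it equals $c(F)=D_0$.

The final complex therefore consists of all $\sigma\subset R$ with $F\cup\sigma\in X$. Main and forward arcs form no directed triangle, so these are the independent sets of $\Gamma$.

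No forward arc lies in $D_0$ or is ever tested. A node $v$ meets at most $2\kappa N$ $Q$-arcs of $F$, and fewer than $2\eta N$ arcs of $F$ whose other end is in $U$. Of its remaining arcs, at most $4\eta N+2$ were accepted in Step 1. The rest were accepted in Step 3, are not main, and have their other end in $M_0$. If $v\in S^+\cup S^-$, no such arc was open after Step 1. If $v\in A$, the other end lies in $A$, and by Lemma 4.1 and the definition of $A$ there are fewer than $3\eta N$ such arcs. The case $v\in B$ is the same. The total is at most $(2\kappa+9\eta)N+2\le\delta N$. $\square$

**Lemma 4.3** *For every outcome of the steps, $|F|+\rho(\Gamma)\le t$.*

**Proof.** In a cycle of length two or three through a forward arc, every other arc leaves $S^-$ or enters $S^+$. An open forward arc would therefore be isolated in $\Gamma$, giving $\rho(\Gamma)=-\infty$. So we may assume that all open arcs are main.

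*The arcs of $F$.* Call an arc $xy\in F$ *backward* if it is not main, $x\notin S^+$ and $y\notin S^-$. Every arc of $F$ is main, is backward, or lies inside $S^+$ or inside $S^-$. A *defect* is either a backward arc with an end in $M$, or two arcs of $F$ from $S^-$ to $S^+$ with a common end.

Choose a maximal collection of node-disjoint defects. Let $\nu$ be their number and $W$ the set of their nodes, so $|W|\le3\nu$. By maximality, the backward arcs avoiding $W$ are node-disjoint arcs from $S^-$ to $S^+$. We call them *bridges* and denote their number by $\ell$. Let $T$ be the set of nodes of $S^+\cup S^-$ that lie on no bridge. With $\tau=|T|$ and $m=|M|$ we have $N=m+2\ell+\tau$.

Exactly $\tau m$ main arcs meet $T$. The other main arcs are partitioned into *couples* of two kinds:

- $\{xy,yx\}$, for $x\in A$ and $y\in B$;
- $\{yw,wx\}$, for a bridge $xy$ and $w\in M$.

There are $b=|A||B|+\ell m$ couples. A couple that contains an arc of $F$ contains no second one and no open arc. Let $f$ be the number of such couples.

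An arc of $F$ avoiding $T\cup W$ lies in a couple, is a bridge, or joins two ends of bridges inside $S^+$ or inside $S^-$. There are at most $\ell+2\binom\ell2=\ell^2$ arcs of the last two kinds. So Lemma 4.2 gives $|F|\le f+\ell^2+\delta N(\tau+3\nu)$. Since $b+\ell^2\le(m/2+\ell)^2$, we obtain
$$|F|+b-f\le\frac{(N-\tau)^2}4+\delta N(\tau+3\nu).\tag{4}$$

*First bound on $\rho(\Gamma)$.* Let $R^*$ consist of the main arcs meeting $T$ and the arcs of the $b-f$ couples disjoint from $F$. Then $R\subset R^*$ and $|R^*|=2(b-f)+\tau m$. With each defect we associate triples of main arcs, as follows.

- Let the defect be one arc $xy$ with an end in $A$. For $w\in B$, take $yw$, $wx$, and the reverse of one of these two that joins $A$ and $B$. If the defect has an end in $B$, do the same with $w\in A$.
- Let the defect be $\{xy,x'y\}$ or $\{xy,xy'\}$. For $w\in A$, take $\{wx,yw,wx'\}$ or $\{yw,wx,y'w\}$, respectively.

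We use only those $w$ that are not joined to the defect by an arc of $F$. This leaves at least $N/3-3\delta N\ge N/4$ triples for each defect. They are all contained in $R^*$, because a node of a defect outside $M$ belongs to $T$. A triple contained in $R$ spans a path on three vertices in $\Gamma$.

Each arc of a triple joins $w$ to a node of the defect, and the defects are disjoint. So an arc lies in at most two triples, and a triple meets at most three others. Hence there are $q\ge\nu N/16$ disjoint triples. If $q_1$ of these are not contained in $R$, then $|R|\le|R^*|-q_1$, and Lemma 2.2 gives
$$\rho(\Gamma)\le\frac{|R^*|-q_1}2-\frac{q-q_1}6\le b-f+\frac{\tau m}2-\frac{\nu N}{96}.\tag{5}$$

*Second bound on $\rho(\Gamma)$.* Continue testing until no open arc meets $W$. At most $3\nu N$ arcs are accepted, since a face has at most one arc on each pair of nodes. What remains is the complex of independent sets of an induced subgraph $\Gamma'$ of $\Gamma$, all of whose vertices avoid $W$.

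A vertex of $\Gamma'$ that meets $T$ is isolated in $\Gamma'$. To see this, suppose it is $yw$ with $y\in S^+$, the other case being symmetric. A neighbour must be an arc $wx$ with $xy\in F$. As $wx$ is main, $x\notin S^+$, so $xy$ is backward. It avoids $W$ and is therefore a bridge, which contradicts $y\in T$.

So either $\rho(\Gamma')=-\infty$, or $\Gamma'$ has at most $2(b-f)$ vertices. By (2) and Lemma 2.2,
$$\rho(\Gamma)\le b-f+3\nu N.\tag{6}$$

*Conclusion.* Put $E=(|F|+\rho(\Gamma)-N^2/4)/N$. Combine (4) with (5), using $(N-\tau)^2/4+\tau m/2\le N^2/4$. Also combine (4) with (6), using $(N-\tau)^2\le N^2-\tau N$. This gives
$$E\le\delta(\tau+3\nu)-\frac\nu{96}\qquad\text{and}\qquad E\le\delta(\tau+3\nu)+3\nu-\frac\tau4 .$$
If $\tau\le17\nu$, the first inequality gives $E\le\nu/100-\nu/96\le0$. If $\tau>17\nu$, the second gives $E\le\tau(2\delta+3/17-1/4)\le0$. The lemma follows, since $|F|+\rho(\Gamma)$ is an integer or $-\infty$. $\square$

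Applying (2) to all the tests in Steps 1 and 3, we conclude from Lemmas 4.2 and 4.3 that
$$|D_0|+\rho(K(D_0))\le t.\tag{7}$$

## 5 The intersection theorem

**Theorem 5.1** *There is a number $N_0$ such that for all $N\ge N_0$,*
$$d_3(N)=\gamma(X_3)=\lfloor N^2/4\rfloor .$$
*In particular, let $N\ge N_0$ and $d\ge\lfloor N^2/4\rfloor$. Then for every antipodal covering of $\mathbb B^d$ there are distinct $i,j,k\in I$ with*
$$C(+i,-j)\cap C(+j,-i)\ne\emptyset\quad\text{or}\quad C(+i,-j)\cap C(+j,-k)\cap C(+k,-i)\ne\emptyset .$$
*This conclusion fails in every smaller dimension.*

**Proof.** The balanced complete bipartite graph shows that $\operatorname{ex}_3(N)\ge t$. By Lemma 2.1 it suffices to prove $\gamma(X)\le t$. Lemma 3.2 provides an odd map $Y\to\mathbb R^t\setminus\{0\}$, which we extend to $X$.

The cores of the rigid faces come in pairs $D_0\neq-D_0$. Treat these pairs in order of increasing size, and choose one member $D_0$ of each. Build $K(D_0)$ as in Definition 2.2 with $s=\rho(K(D_0))$, and add the simplex $D_0\cup\sigma$ to the domain whenever $\sigma$ is added. A face of $D_0\cup\sigma$ that does not contain $D_0$ has a core strictly contained in $D_0$. It therefore belongs to $Y$ or was treated earlier.

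A move of the first kind adds a simplex whose boundary is already in the domain. By (7) its dimension is at most $t-1$. The map extends over it because $\mathbb R^t\setminus\{0\}$ is $(t-2)$-connected. A move of the second kind adds a simplex together with one facet, the other facets being in the domain. The map extends because the simplex retracts onto the union of those other facets.

On the faces with core $-D_0$ define the map by oddness. This is consistent, since no face with one of the cores $D_0$, $-D_0$ is contained in a face with the other. After the last pair the map is defined on all of $X$. $\square$

The proof shows that, for $N\geq N_0$, both the $\mathbb Z_2$-index and the coindex of $X_3$ equal $\lfloor N^2/4\rfloor-1$. We have not tried to make $N_0$ small. The theorem also has a labelling form, which uses about half the dimension that Tucker's lemma requires for the same labels.

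**Corollary 5.1** *Let $N\ge N_0$ and $d\ge\lfloor N^2/4\rfloor$. Take a triangulation of $\mathbb B^d$ that is antipodally symmetric on the boundary. Label its vertices with arcs so that opposite boundary vertices have opposite labels. Then some edge has labels $ij,ji$, or some two-dimensional simplex has labels $ij,jk,ki$.*

**Proof.** Let $C(+i,-j)$ consist of the points at which some vertex labelled $ij$ has a largest barycentric coordinate. This is an antipodal covering. The vertices responsible for a common point of some of these sets lie in one simplex. $\square$

**Corollary 5.2** *Let $N\ge N_0$ and $d\ge\lfloor N^2/4\rfloor$. Let $z$ be a map from $\mathbb B^d$ to the skew-symmetric $N\times N$ matrices that is odd on the boundary. Then there is a point $x^*$ such that either $z(x^*)=0$, or $z_{ij}(x^*)$, $z_{jk}(x^*)$ and $z_{ki}(x^*)$ are positive for some $i,j,k$.*

**Proof.** Suppose $z$ has no zero. Let $C(+i,-j)$ be the set on which $z_{ij}$ is a largest entry of $z$. Such an entry is positive, so this antipodal covering realizes no cycle of length two. By Theorem 5.1 it realizes a triangle. $\square$

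For example, let $z_{ij}(x)$ be the majority margin of alternative $i$ over alternative $j$ in state $x$. Under the assumptions of the corollary, in some state all comparisons are tied or three alternatives form a Condorcet cycle.

## 6 Five nodes and longer cycles

The equality in Theorem 5.1 does not hold for every $N$.

**Theorem 6.1** *For $N=5$ we have $d_3(5)=7$, whereas $\lfloor N^2/4\rfloor=6$.*

**Proof.** Consider the skew-symmetric matrices with $\sum_{i\le4}y_{5i}=0$ and $y_{ij}=y_{5i}-y_{5j}$ for $i,j\le4$. They form a three-dimensional subspace of a ten-dimensional space. A nonzero member has $y_{5i}>0>y_{5j}$ for some $i,j$, and so contains the triangle $5i,ij,j5$. Passing to the quotient by this subspace shows that $\gamma(X_3)\le7$. By Lemma 2.1 it remains to construct an odd map $\Sigma^6\to X_3$.

*A surface.* For a cycle $H$ of length five and a node $u$, let $H_u$ be the cycle of length four obtained by skipping $u$. Let $P$ be the simplicial complex whose triangles are the sets $\{H,H_u,H_v\}$ with $uv\in H$. The five triangles around $H$ form a pentagon, which we orient along $H$.

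The side $H_uH_v$ lies in exactly one other pentagon, obtained by interchanging $u$ and $v$ in $H$. There it has the opposite orientation. Around each cycle of length four lie four pentagons in cyclic order, one for each place where the missing node can be inserted. Interchanges of consecutive nodes connect all the pentagons. So $P$ is a connected closed orientable surface. It has 24 pentagons, 60 sides and 30 corners, and hence Euler characteristic $-6$.

Reversal of arcs is a free involution $\theta$ of $P$ that reverses the orientation. The quotient is therefore a projective plane with two handles, and $P$ is its orientation cover, a sphere with two opposite pairs of handles. It follows that $H_1(P;\mathbb Z)=\Lambda\oplus\theta\Lambda$ for some subgroup $\Lambda$.

*An odd map from the join $J=\Sigma^3*P$ to $X_3$.* For a simplex $\beta$ of $P$, let $Z_\beta$ be the union of its cycles. It is contained in a cycle of length five with two chords that skip consecutive nodes, so it has no cycle of length two or three. Let $X_\beta\subset X_3$ be the complex of arc sets all of whose cycles lie in $Z_\beta$.

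The complex $X_\beta$ is contractible, by an argument also used in Ayzenberg, Beketov and Magai (2023). Assign to the arc $ij$ the half-space of $\mathbb R^5$ given by $\pi_i-\pi_j\ge0$ if $ij\in Z_\beta$, and by $\pi_i-\pi_j\ge1$ otherwise. A system of such inequalities is solvable exactly when no cycle has a positive sum of right-hand sides. So $X_\beta$ is the nerve of these half-spaces. They cover $\mathbb R^5$, because $Z_\beta$ contains a cycle, and the nerve theorem applies.

Regard $\Sigma^3$ as the set of unit vectors $\pi\in\mathbb R^5$ with sum zero, and triangulate it symmetrically. Normalizing the matrix $(\pi_i-\pi_j)$ gives an odd map from $\Sigma^3$ to $X_3$ whose image lies in every $X_\beta$. The complexes $X_\beta$ increase with $\beta$, and $X_{\theta\beta}=-X_\beta$. We can therefore extend the map over the simplices $\alpha*\beta$ of $J$ in order of dimension, one opposite pair at a time, sending $\alpha*\beta$ into $X_\beta$.

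*An odd map from $\Sigma^6$ to $J$.* The space $J$ is the fourfold suspension of $P$. So it is 4-connected, and $\pi_5(J)=H_5(J;\mathbb Z)=\Lambda\oplus\theta\Lambda$. By its connectivity there is an odd map $\varphi:\Sigma^5\to J$. The antipodal map of $\Sigma^5$ has degree one, so the class of $\varphi$ is fixed by $\theta$. Hence it has the form $\lambda+\theta\lambda$.

Change $\varphi$ on a small disc by adding the class $-\lambda$, and change it on the opposite disc so that it stays odd. The second change adds $-\theta\lambda$, so the new map is null-homotopic. It extends to the upper half of $\Sigma^6$, and by oddness to all of $\Sigma^6$. $\square$

For $k\ge4$ we have no general exact formula. We note that two known results determine $d_k(N)$ up to a logarithmic factor.

First, Alon, Hanneke, Holzman and Moran (2021) show that a family of partial sign vectors of length $h$ and VC dimension $v\ge1$ can be completed by a family of $h^{O(v\log h)}$ full sign vectors. Second, the union of $\mu$ facets of the $h$-dimensional cross-polytope and their opposites has $\gamma=O(\log(2\mu)\log(2h))$. This bound goes back to Frick, Hosseini, Myzelev, Narnapatti and Vasileuski. In the form stated it follows from Zhang (2026, Theorem 1.1) and Blondal et al. (2026, Theorem 3.1).

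The faces of $X_k$ are partial sign vectors of length $N(N-1)/2$, and their VC dimension is $\operatorname{ex}_k(N)$. Together with (1) this gives
$$\operatorname{ex}_k(N)\le d_k(N)=O\big(\operatorname{ex}_k(N)\log^3N\big).$$
Theorem 5.1 shows that the lower bound is exact for $k=3$ and large $N$. We do not know whether this is so for any fixed $k\ge4$.

## REFERENCES

- M. Alishahi and H. Hajiabolhassan (2017), "Chromatic number via Turán number", *Discrete Mathematics* 340, pp. 2366-2377.
- N. Alon, S. Hanneke, R. Holzman and S. Moran (2021), "A theory of PAC learnability of partial concept classes", arXiv:2107.08444.
- N. Alon and R. Yuster (2006), "The number of orientations having no fixed tournament", *Combinatorica* 26, pp. 1-16.
- P. Araújo, F. Botler and G.O. Mota (2020), "Counting graph orientations with no directed triangles", arXiv:2005.13091.
- A. Ayzenberg, M. Beketov and G. Magai (2023), "Coverings by open and closed hemispheres", arXiv:2310.02827.
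- A. Björner and V. Welker (1999), "Complexes of directed graphs", *SIAM Journal on Discrete Mathematics* 12, pp. 413-424.
- A. Blondal, H. Hatami, P. Hatami, C. Lalov and S. Tretiak (2026), "Sign-rank, index, and list replicability: connections and separations", arXiv:2606.18236.
- K. Fan (1952), "A generalization of Tucker's combinatorial lemma with topological applications", *Annals of Mathematics* 56, pp. 431-437.
- R. Forman (2000), "Morse theory and evasiveness", *Combinatorica* 20, pp. 489-504.
- F. Frick, K. Hosseini and A. Vasileuski (2026), "A $\mathbb Z_2$-topological framework for sign-rank lower bounds", arXiv:2604.01510.
- S. Friedland and R. Loewy (1976), "Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue", *Pacific Journal of Mathematics* 62, pp. 389-399.
- R.A.M.G. Joosten and A.J.J. Talman (1993), "A simplicial variable dimension restart algorithm to find economic equilibria on the unit simplex using $n(n+1)$ rays", Paper 93-013, MERIT, Maastricht.
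- J. Kahn, M. Saks and D. Sturtevant (1984), "A topological approach to evasiveness", *Combinatorica* 4, pp. 297-306.
- W. Mantel (1907), "Problem 28", *Wiskundige Opgaven* 10, pp. 60-61.
- R.M. Roth (1991), "Maximum-rank array codes and their application to crisscross error correction", *IEEE Transactions on Information Theory* 37, pp. 328-336.
- M. Simonovits (1968), "A method for solving extremal problems in graph theory, stability problems", in: *Theory of Graphs*, Academic Press, New York, pp. 279-319.
- A.W. Tucker (1946), "Some topological properties of disk and sphere", in: *Proceedings of the First Canadian Mathematical Congress*, University of Toronto Press, Toronto, pp. 285-309.
- G. Zhang (2026), "Sharp logarithmic-product bounds for list replicability of sign matrices", arXiv:2611.10408.
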